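# UNIQUENESS OF THE EQUILIBRIUM OF A LEARNING AUTOMATON FOR TWO ROUTES WITH OVERFLOW, AND ITS FAILURE FOR THREE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear reward automaton chooses which of two telephone routes to try first, and a call which finds that route full overflows to the other. In the asymptotic theory of Kushner and Huang, the equilibrium is unique because each route is taken to be blocked more often when it is chosen more often. This premise is shown to be false: the blocking probability can fall by an arbitrarily large factor. Nevertheless, for Poisson arrivals and exponential holding times, the *ratio* of the two blocking probabilities has a strictly positive derivative, for all route sizes and rates. Hence the equilibrium is unique, although it may be an endpoint, and it attracts all interior solutions of the mean differential equation. The result carries over to the discrete time model when the time slots are short enough. The proof uses a minimum principle for the stationary probability flux. With three routes and cyclic overflow, uniqueness can fail, and a stable equilibrium can lose arbitrarily many times as many calls as another equilibrium.

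## I. INTRODUCTION

References [1]–[4] treat the routing of telephone calls by learning automata. In the model of [1], a call tries route 1 first with probability $y$, and route 2 first otherwise. If the chosen route is full, the call tries the other. The automaton reinforces a first choice which succeeds. Let $B_r(y)$ be the stationary probability that route $r$ is full when $y$ is held fixed. In continuous time, the mean motion of the automaton is

$$\dot y=\mu y(1-y)\,[B_2(y)-B_1(y)]. \tag{1.1}$$

It is stated in [1, Section III], for the discrete time version, that $B_1$ increases and $B_2$ decreases with $y$. A unique interior equilibrium is inferred, and its nondegeneracy is added as an assumption. The tightness and diffusion limit theorems there rest on these properties.

Overflow puts the monotonicity in doubt. A call diverted to route 1 may fill it and push a later call onto route 2, so the natural coupling does not preserve order. Also, overflow traffic comes in bursts [11]. Diverting calls to route 1 can replace bursts from route 2 by a smoother stream which is easier to carry. We therefore ask: *can overflow give the automaton more than one equilibrium?*

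For Poisson arrivals, the answer is no for two routes and yes for three. For two routes, $B_1$ need not be monotone (Theorem 2). But if $B_{12}$ is the probability that both routes are full, then

$$P\{1\text{ full}\mid 2\text{ full}\}=\frac{B_{12}}{B_2}\ \text{ increases with }y,\qquad P\{2\text{ full}\mid 1\text{ full}\}=\frac{B_{12}}{B_1}\ \text{ decreases with }y. \tag{1.2}$$

Thus $B_1/B_2$ increases (Theorem 5), which is all that (1.1) requires. The result allows background traffic on each route and any nondecreasing departure rates. For the discrete time model of [1] we obtain it when the slots are short (Theorem 6). The case of long slots is not settled here.

In [3] and [4], the monotone dependence of the penalty probabilities on the action probabilities is part of the model. The routing games of [5] concern loss networks without overflow. The closest comparison results known to us are those of Jonckheere and Leskelä [6], who treat overflow in one direction by coupling. Such couplings order the occupancies themselves, and Theorem 2 shows that those are not ordered here. In terms of free lines, our chain is a version with state dependent input of the coupled processors of [7], but no explicit solution is used. Multiple equilibria are known for large networks with rerouting [8], [9], and a recent uniqueness theorem for a mean field retrial model is in [10]. Those works concern the occupancy distribution under a fixed routing rule as the number of links tends to infinity. Here there are two or three routes, the occupancy distribution is unique for each rule, and the question concerns the rule which is learned.

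Section II gives the model and Section III the counterexample to monotonicity. Sections IV and V prove (1.2), and Section VI applies it to the automaton. Section VII treats three routes.

## II. THE ROUTING MODEL

**The problem formulation.** Route $r=1,2$ has $N_r\ge1$ lines, of which $X_r$ are busy. When $X_r=x$, calls on route $r$ terminate at the total rate $d_r(x)$, where

$$0=d_r(0)<d_r(1)\le d_r(2)\le\dots\le d_r(N_r). \tag{2.1}$$

The *Erlang case* $d_r(x)=\lambda_rx$ corresponds to exponential holding times. The calls to be routed form a Poisson stream of rate $\mu>0$. They are assigned as in Section I, and are lost if both routes are full. Route $r$ may also receive an independent Poisson background stream of rate $\gamma_r\ge0$, whose calls do not overflow.

**Some definitions.** Let $I=N_1-X_1$ and $J=N_2-X_2$ be the numbers of free lines. Put

$$a_i=d_1(N_1-i),\qquad b_j=d_2(N_2-j),$$

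$$p=\gamma_1+\mu y,\qquad q=\gamma_2+\mu(1-y),\qquad p_0=\gamma_1+\mu,\qquad q_0=\gamma_2+\mu .$$

The sequences $a_i$ and $b_j$ are nonincreasing, and vanish only at $i=N_1$ and $j=N_2$. From $(i,j)$ the chain $(I,J)$ moves

- to $(i+1,j)$ at rate $a_i$, and to $(i,j+1)$ at rate $b_j$;
- if $i\ge1$, to $(i-1,j)$, at rate $p$ when $j\ge1$ and at rate $p_0$ when $j=0$;
- if $j\ge1$, to $(i,j-1)$, at rate $q$ when $i\ge1$ and at rate $q_0$ when $i=0$.

Let $Q=Q(y)$ be the generator. The chain is irreducible for each $y\in[0,1]$, so its invariant law $\pi$ is positive and smooth in $y$. Set $\pi=0$ outside the state space. Then $B_1=P\{I=0\}$, $B_2=P\{J=0\}$ and $B_{12}=\pi(0,0)$. A prime denotes the derivative in $y$.

**The automaton.** If a call tries route 1 first and is accepted there, $y$ increases by $\varepsilon(1-y)$. If it tries route 2 first and is accepted there, $y$ decreases by $\varepsilon y$. Averaging the increments under $\pi$ gives (1.1), in the time scale $\varepsilon t$. We call $y$ an *equilibrium* if each route which is tried first with positive probability has the smallest of the $B_r(y)$. This is Wardrop's condition.

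## III. FAILURE OF MONOTONICITY

In this section and in Section VII we take the Erlang case with $\mu=1$ and no background traffic. Let $C_r=\lambda_rN_r$ be the capacity of route $r$. Let $c_r=\lambda_rEX_r\le C_r$, which is also the rate at which route $r$ accepts calls.

The first theorem says that a large route is rarely full unless it works near capacity. The variance estimate in it is a standard consequence of a contracting coupling; see [12].

**Theorem 1.** *Let there be any number of routes. Suppose that each call draws an ordering of the routes, independently of all else, and joins the first which is not full. With $\lambda_*=\min_r\lambda_r$,*

$$B_r\,(C_r-c_r)^2\le\lambda_r^2/\lambda_* . \tag{3.1}$$

**Proof.** Start two copies from states which differ by one extra call. Give them the same arrivals, and the same terminations for their common calls. An arrival is treated differently only when the smaller system accepts it on a route which the extra call has filled in the larger. The larger system then places it elsewhere or loses it. So the copies always differ by at most one call, and this call terminates at rate at least $\lambda_*$.

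Hence $h_t(x)=E_xX_r(t)$ changes by at most $e^{-\lambda_*t}$ across any transition. The stationary rate of transitions is $2\sum_r c_r\le2$, so

$$-\frac{d}{dt}\,\pi(h_t^2)=\sum_{x\ne z}\pi(x)Q(x,z)\,[h_t(z)-h_t(x)]^2\le2e^{-2\lambda_*t}.$$

Integration gives $\operatorname{var}X_r\le1/\lambda_*$. Finally, $B_r(N_r-EX_r)^2\le\operatorname{var}X_r$. Q.E.D.

**Theorem 2.** *Let $0<\delta<1/65$, $N_1=2$, $\lambda_1=1$, $N_2\ge8\delta^{-4}$ and $\lambda_2=(1-\delta)/N_2$. Then*

$$B_1(0)\ge\delta/13,\qquad B_1(3\delta)\le5\delta^2 .$$

*Thus an increase in $y$ can reduce $B_1$ by an arbitrarily large factor.*

**Proof.** Let $y=0$. Then $1-B_2=c_2\le1-\delta$, so $B_2\ge\delta$. Put $s_m=P\{X_1=m,X_2=N_2\}$. The occupancy state $(m+1,N_2)$ is entered from $(m,N_2)$ at rate 1, and is left at rate at most 3. So $s_m\le3s_{m+1}$ for $m=0,1$. It follows that $B_2\le13s_2\le13B_1$.

Let $y=3\delta$. Since $2B_1\le EX_1=c_1\le1$,

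$$c_2\le1-y+yB_1\le1-3\delta/2 .$$

By (3.1), $B_2\le4\lambda_2/\delta^2\le\delta^2/2$. Also $P\{X_1=1\}\le c_1\le y+B_2$. The balance of flow between $\{X_1=1\}$ and $\{X_1=2\}$ gives

$$2B_1\le yP\{X_1=1\}+B_2\le y^2+2B_2\le10\delta^2 .$$

Q.E.D.

## IV. SOME PRELIMINARY RESULTS

We return to the general model of Section II. Define

$$M(k,j)=\sum_{i\ge k}\pi(i,j),\qquad \Psi(k,j)=b_{j-1}M(k,j-1)-qM(k+1,j)\qquad(k\ge0,\ j\ge1). \tag{4.1}$$

The first term of $\Psi$ is the flux from level $j-1$ to level $j$ in the columns $i\ge k$. The second is the returning flux in the columns $i\ge k+1$. The next theorem is the main step.

**Theorem 3.** *For $0\le k\le N_1$ and $1\le j\le N_2$, we have $\Psi(k,j)\ge0$. Moreover $\Psi(0,j)=q_0\pi(0,j)>0$.*

**Proof.** The balance of flow between the levels $j-1$ and $j$ reads

$$b_{j-1}M(0,j-1)=qM(1,j)+q_0\pi(0,j),$$

which gives the value of $\Psi(0,j)$. Also $\Psi(N_1+1,j)=\Psi(k,N_2+1)=0$.

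For $k\ge1$, define

$$U(k,j)=b_{j-1}M(k,j-1)-qM(k,j)\quad(j\ge1),\qquad U(k,0)=(p-p_0)\pi(k,0).$$

The balance equation for the set $\{I\ge k,\ J=j\}$ is

$$U(k,j+1)-U(k,j)=a_{k-1}\pi(k-1,j)-p\pi(k,j),\qquad 0\le j\le N_2 . \tag{4.2}$$

It holds trivially for $k=N_1+1$. Extend $\Psi$ by

$$\Psi(k,0)=(p+q-p_0)\pi(k,0)=\gamma_2\pi(k,0)\ge0 .$$

Then, for $k\ge1$, we have the two representations

$$\Psi(k,j)=U(k,j)+q\pi(k,j)\quad(j\ge0),\qquad \Psi(k,j)=U(k+1,j)+b_{j-1}\pi(k,j-1)\quad(j\ge1).$$

Fix $1\le k\le N_1$ and $1\le j\le N_2$. The first two identities below follow from these representations and (4.2). The last two follow from (4.1).

$$\begin{aligned}
\Psi(k,j-1)-\Psi(k,j)&=-a_{k-1}\pi(k-1,j-1)+(p+q)\pi(k,j-1)-q\pi(k,j),\\
\Psi(k,j+1)-\Psi(k,j)&=(a_k+b_j)\pi(k,j)-p\pi(k+1,j)-b_{j-1}\pi(k,j-1),\\
\Psi(k-1,j)-\Psi(k,j)&=b_{j-1}\pi(k-1,j-1)-q\pi(k,j),\\
\Psi(k+1,j)-\Psi(k,j)&=q\pi(k+1,j)-b_{j-1}\pi(k,j-1).
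\end{aligned}$$

Multiply them by $b_{j-1}$, $q$, $a_{k-1}$ and $p$, respectively, and add. On the right, everything cancels except

$$-q\,[(a_{k-1}-a_k)+(b_{j-1}-b_j)]\,\pi(k,j)\le0 . \tag{4.3}$$

Thus $\Psi$ is superharmonic on the rectangle $1\le k\le N_1$, $1\le j\le N_2$, and its boundary values are nonnegative.

Suppose that $\Psi$ had a negative minimum at $(k,j)$. The four differences would be nonnegative, and their weighted sum is nonpositive by (4.3). Since $a_{k-1}>0$, the minimum would also be attained at $(k-1,j)$. Repeating the argument leads to $\Psi(0,j)<0$, a contradiction. Q.E.D.

Next, let $\phi$ be a nondecreasing, nonconstant function on $\{0,\dots,N_1\}$. Define

$$\theta=E[\phi(I)\mid J=0],\qquad f(i,j)=(\phi(i)-\theta)\,1_{\{j=0\}} .$$

**Theorem 4.** *Let $q>0$. There is a solution of $Qg=-f$ such that $g(i,j)$ is nondecreasing in $i$ for each $j$. It satisfies $g(0,j)\ge g(0,j-1)$ for $j\ge1$, with strict inequality for $j=1$.*

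**Proof.** *Part 1.* For $j\ge1$, let $K_j(i,\cdot)$ be the law of $I$ at the first time that $J=j-1$, starting from $(i,j)$. We show by downward induction on $j$ that $K_j(i,\cdot)$ is stochastically nondecreasing in $i$.

Delete the time which the chain spends above level $j$. Until the level drops, $I$ is then a Markov chain which steps up at rate $a_i$, steps down at rate $p$, and jumps according to $K_{j+1}$ at rate $b_j$. There are no such jumps when $j=N_2$. The level drops, without changing $I$, at rate $q+(q_0-q)1_{\{I=0\}}$.

Take two copies with ordered initial states. Let their unit steps be independent while they are apart and identical while they are together. Let their jumps be simultaneous with ordered outcomes, which is possible by the induction hypothesis. The order is then preserved.

Use a common clock of rate $q$ which stops both copies, and a common clock of rate $q_0-q\ge0$ which stops any copy located at 0. If one copy is stopped alone, it is the lower one, and it is stopped at 0. So in every case the final positions are ordered.

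*Part 2.* Observed only on $\{J=0\}$, the process $I$ is an irreducible chain whose invariant law is $\pi(\cdot\mid J=0)$. Its generator $L$ consists of unit steps at rates $a_i$ and $p_0$, and jumps according to $K_1$ at rate $b_0$. By the same coupling, $e^{tL}$ preserves nondecreasing functions. Define

$$g(\cdot,0)=\int_0^\infty e^{tL}(\phi-\theta)\,dt,\qquad g(\cdot,j)=K_j\,g(\cdot,j-1)\quad(j\ge1).$$

Each $g(\cdot,j)$ is nondecreasing. We have $Qg=0$ on $\{j\ge1\}$, and $Qg=Lg(\cdot,0)=\theta-\phi$ on $\{j=0\}$.

The value $g(0,j)$ is an average of $g(\cdot,j-1)$, whose minimum is $g(0,j-1)$. For $j=1$ the inequality is strict, since $g(\cdot,0)$ is not constant and $K_1(0,N_1)>0$. Q.E.D.

## V. THE RATIO THEOREM

**Theorem 5.** *Assume the model of Section II.*

*(a) For each nondecreasing, nonconstant $\phi$, the derivative of $E[\phi(I)\mid J=0]$ is negative on $[0,1)$.*

*(b) $(B_{12}/B_2)'>0$ on $[0,1)$, and $(B_{12}/B_1)'<0$ on $(0,1]$.*

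*(c) $R=B_1/B_2$ satisfies $R'>0$ on $[0,1]$.*

**Proof.** *Part 1.* Fix $y<1$, so that $q>0$. Take $f$ and $g$ as in Theorem 4, and hold them fixed. Differentiating the quotient which defines $\theta$ gives $B_2\theta'=\pi'f$. Differentiating $\pi Q=0$ gives the usual perturbation formula [13],

$$\pi'f=-\pi'Qg=\pi Q'g .$$

Only the rates $p$ and $q$ depend on $y$. Hence

$$B_2\theta'=-\mu\sum_{j=1}^{N_2}S_j,\qquad S_j=\sum_{i\ge1}\pi(i,j)\,[g(i,j-1)-g(i-1,j)]. \tag{5.1}$$

No sign is claimed for the individual brackets. We show that each $S_j$ is nonnegative.

*Part 2.* Fix $j\ge1$. Put $m=g(0,j-1)$ and $\tilde g=(g-m)1_{\{J\ge j\}}$. Since $Qg=0$ on the levels $j$ and above, $Q\tilde g$ vanishes except on the levels $j-1$ and $j$, where

$$Q\tilde g(i,j-1)=b_{j-1}[g(i,j)-m],\qquad Q\tilde g(i,j)=-q\,[g(i,j-1)-m].$$

At $i=0$ the rate in the second formula is $q_0$, but the bracket is then zero by the choice of $m$. From $\pi Q\tilde g=0$,

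$$q\sum_{i\ge1}\pi(i,j)\,[g(i,j-1)-m]=b_{j-1}\sum_{i\ge0}\pi(i,j-1)\,[g(i,j)-m].$$

Substitute this into the definition of $S_j$, and sum by parts:

$$\begin{aligned}
qS_j&=\sum_{i\ge0}\,[b_{j-1}\pi(i,j-1)-q\pi(i+1,j)]\,[g(i,j)-m]\\
&=\Psi(0,j)\,[g(0,j)-g(0,j-1)]+\sum_{k=1}^{N_1}\Psi(k,j)\,[g(k,j)-g(k-1,j)].
\end{aligned} \tag{5.2}$$

By Theorems 3 and 4, every term is nonnegative, and the first is positive when $j=1$. This proves (a).

*Part 3.* The choice $\phi=1_{\{i\ge1\}}$ gives the first half of (b). Exchanging the routes and replacing $y$ by $1-y$ gives the second half. By continuity, both inequalities hold weakly on all of $[0,1]$, and at each point at least one is strict. Since $R=(B_{12}/B_2)/(B_{12}/B_1)$, (c) follows. Q.E.D.

## VI. CONSEQUENCES FOR THE AUTOMATON

**The discrete time model.** In [1] there is no background traffic, and time is divided into slots. Let the slot length be $\Delta$. In each slot, every call on route $r$ terminates with probability $\lambda_r\Delta$, and then one call arrives with probability $\mu\Delta$. Let $P^r(y)$ be the stationary probability that route $r$ is full at the end of a slot, and let $\nu_r=(1-\lambda_r\Delta)^{N_r}$. The mean dynamics [1, (3.6)] are given by

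$$\hat F(y)=\mu\Delta\,y(1-y)\,\nu_2P^2(y)\,[1-R_\Delta(y)],\qquad R_\Delta=\frac{\nu_1P^1}{\nu_2P^2}. \tag{6.1}$$

**Theorem 6.** *(a) The model of Section II has exactly one equilibrium $\bar y$. It is 0 if $R(0)\ge1$, it is 1 if $R(1)\le1$, and otherwise it is the root of $R(y)=1$. Every solution of (1.1) which starts in $(0,1)$ converges to $\bar y$. If $\bar y\in(0,1)$, the right side of (1.1) has a negative derivative at $\bar y$.*

*(b) Fix $N_1,N_2,\mu,\lambda_1,\lambda_2$. There is a $\Delta_0>0$ such that $R_\Delta'>0$ on $[0,1]$ for $0<\Delta<\Delta_0$. For such $\Delta$, $\hat F$ has a zero $\bar y\in(0,1)$ if and only if $R_\Delta(0)<1<R_\Delta(1)$. In that case $\hat F>0$ on $(0,\bar y)$, $\hat F<0$ on $(\bar y,1)$, and $\hat F'(\bar y)<0$.*

**Proof.** The right side of (1.1) is $\mu y(1-y)B_2(y)[1-R(y)]$, so (a) follows from Theorem 5(c).

For (b), the transition matrix is the identity plus $\Delta Q_\Delta(y)$, where $Q_\Delta(y)$ is a polynomial in $(\Delta,y)$ and $Q_0(y)=Q(y)$. The linear system consisting of $\pi Q_\Delta=0$ and the normalization has full rank at $\Delta=0$, for each $y\in[0,1]$. Its solution is therefore smooth in $(\Delta,y)$ near $\{0\}\times[0,1]$. So $R_\Delta\to R$ and $R_\Delta'\to R'$ uniformly as $\Delta\to0$. Since $\min R'>0$, the assertions follow from (6.1). Q.E.D.

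**Remarks.** The proofs of Theorems 4 and 5 of [1] use the asserted monotonicity only through the sign of $\hat F$ on either side of $\bar y$. They also use the assumption $\hat F'(\bar y)\ne0$. Part (b) supplies both. Thus, for short slots, the tightness and the Gauss–Markov limit of [1] hold whenever $\hat F$ has a zero inside the truncation interval used there. The convergence $P^r\to B_r$ also shows that Theorem 2 gives counterexamples to monotonicity in the discrete time model itself.

The endpoint cases do occur. Take $N_1=N_2=1$, $\mu=\lambda_1=1$ and $\lambda_2=1/4$, with no background traffic. At $y=1$ the balance equations give $\pi(0,1)/\pi(1,0)=9/16$. Hence $R(1)<1$, and there is no interior equilibrium.

## VII. THREE ROUTES

Now let there be three routes, with the conventions of Section III. With probability $y_r$, a call tries the routes in the cyclic order $r,r+1,r+2$. If its first choice $r$ accepts it, the vector $y$ moves by $\varepsilon(e_r-y)$, where $e_r$ is the $r$th unit vector. The mean equation is

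$$\dot y_r=y_r\Big(\sum_l y_lB_l-B_r\Big). \tag{7.1}$$

Equilibria are defined as in Section II. The fraction of calls lost is $B_{123}$, the probability that all three routes are full.

The idea is to put a small absorbing route between the two routes of Theorem 2. It removes a fixed amount of the overflow, so that the blocking of the last route responds more than proportionally to that of the first. Let $n$ be a large integer, and set

$$\delta=n^{-2},\qquad \lambda_1=\lambda_2=\eta=\delta^6/2,\qquad C_1=1-\delta,\qquad C_2=\delta/2,\qquad N_3=2,\qquad \lambda_3=1/100 . \tag{7.2}$$

Then $N_1$ and $N_2$ are integers. The constants in $O(\cdot)$ below are absolute.

**Theorem 7.** *For the system (7.2) and all large $n$:*

*(a) $e_1$ is an equilibrium, it is asymptotically stable for (7.1), and $B_{123}\ge\delta/26$ there.*

*(b) There is a compact set with nonempty interior which is forward invariant for (7.1) and does not contain $e_1$. It contains an equilibrium at which $B_{123}=O(\delta^2)$.*

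**Proof.** *Part 1. Estimates valid for all $y$.* By Theorem 1,

$$B_r(C_r-c_r)^2\le\eta,\qquad\text{and so}\qquad \min(B_r,\,C_r-c_r)\le\delta^2,\qquad r=1,2 . \tag{7.3}$$

Since $c_1\le1-B_1$, we have $B_1\le\delta+(C_1-c_1)$. Hence $B_1\le\delta+\delta^2$.

For $r=2$ or $3$, let $Z$ be the total number of free lines on the routes $l<r$. Put $t_i=P\{Z=i,\ r\text{ full}\}$. The flow into the set $\{Z>i,\ r\text{ full}\}$ is at least $(\sum_{l<r}C_l-i\eta)\,t_i$. The flow out is at most $t_{i+1}+C_rB_r$. Since $t_i\le B_r$,

$$t_{i+1}\ge t_i-\Big(1-\sum_{l<r}C_l+i\eta+C_r\Big)B_r .$$

Suppose that the coefficient of $B_r$ is at most $2/m^2$ for $i<m$. Then $B_r\ge\sum_{i<m}t_i\ge mt_0-B_r$, so $t_0\le2B_r/m$. We may take $m=n$ for $r=2$, and $m=9$ for $r=3$. This gives

$$B_{12}\le2\sqrt\delta\,B_2,\qquad B_{123}\le\tfrac29B_3 . \tag{7.4}$$

*Part 2. The vertex.* Let $y=e_1$. Then $1-B_1=c_1\le C_1$ and $B_1-B_{12}=c_2\le C_2$. So $B_{12}\ge\delta/2$, and (7.4) gives $B_2\ge\sqrt\delta/4>B_1$.

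Put $s_m=P\{1\text{ and }2\text{ full},\ X_3=m\}$. As in Theorem 2, $s_m\le3s_{m+1}$ for $m=0,1$. Hence $B_{123}=s_2\ge B_{12}/13\ge\delta/26$.

The balance of flow between $\{X_3=1\}$ and $\{X_3=2\}$ gives $s_1=B_3/50$. Therefore

$$\delta/2\le B_{12}\le4s_1+s_2\le\big(\tfrac{4}{50}+\tfrac29\big)B_3<B_3/3 ,$$

and so $B_3>3\delta/2>B_1$.

Thus $B_1<\min(B_2,B_3)$ in a neighborhood of $e_1$. There, by (7.1), the ratios $y_2/y_1$ and $y_3/y_1$ decrease exponentially. This proves (a).

*Part 3. The blocking probabilities near the vertex.* Use the coordinates $u=y_2/(\delta y_1)$ and $v=y_3/(\delta y_1)$. Then (7.1) becomes

$$\dot u=uV_1,\qquad \dot v=vV_2,\qquad V=(B_1-B_2,\ B_1-B_3).$$

Let $0\le u\le1$ and $0\le v\le2$. Then $y_2=\delta u+O(\delta^2)$ and $y_3=\delta v+O(\delta^2)$. Also $c_3\le y_2+y_3+B_1=O(\delta)$, so $P\{X_3\ge1\}=O(\delta)$.

A call with first choice 2 or 3 can overflow to route 1 or route 2 only when route 3 is full. Such overflows therefore have rate $O(\delta^2)$. With $\omega=\delta uB_2+B_{12}$, we get

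$$c_1=1-\delta(u+v)-B_1+O(\delta^2),\qquad c_2=\delta u+B_1-\omega+O(\delta^2).$$

The first relation says that $B_1-(C_1-c_1)=\delta(1-u-v)+O(\delta^2)$. By (7.3),

$$B_1=\delta(1-u-v)^++O(\delta^2),\qquad C_1-c_1=\delta(u+v-1)^++O(\delta^2). \tag{7.5}$$

The second relation then gives $\omega-(C_2-c_2)=\delta(\max(u,1-v)-\frac12)+O(\delta^2)$. By (7.4), $\omega\le3\sqrt\delta\,B_2\le B_2$. So (7.3) yields

$$\omega=\delta\big(\max(u,1-v)-\tfrac12\big)^++O(\delta^2). \tag{7.6}$$

The balance equations for $X_3$ give

$$y_3P\{X_3=0\}\le\lambda_3P\{X_3=1\},\qquad y_3P\{X_3=1\}\le2\lambda_3B_3\le(y_2+y_3)P\{X_3=1\}+B_{12}.$$

Hence

$$y_3^2\le B_3\le50B_{12}+O(\delta^2)\le50\,\omega+O(\delta^2). \tag{7.7}$$

*Part 4. A trapping region.* Let $\kappa=1/800$. Let $T$ be the convex polygon in the $(u,v)$ plane with vertices

$$(0,\tfrac12-2\kappa),\quad(\tfrac14,\tfrac12-2\kappa),\quad(1,\tfrac12-\kappa),\quad(1,2),\quad(0,2).$$

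On the horizontal bottom side, (7.5)–(7.7) give $B_1\ge\delta/4+O(\delta^2)$ and $B_3\le\delta/8+O(\delta^2)$. So $V_2>0$.

On the slanted side and the right side, $\omega\ge\kappa\delta+O(\delta^2)$. So $B_2\ge\kappa\sqrt\delta/4$, while $B_1$ and $B_3$ are $O(\delta)$. Thus $V_1\le-\kappa\sqrt\delta/5$ and $V_2=O(\delta)$. Also $u\ge1/4$ on these sides.

On the top side, $C_1-c_1\ge\delta/2$ by (7.5). So $B_1\le2\delta^4$ by (7.3), while $B_3\ge\delta^2$ by (7.7). Thus $V_2<0$.

Consequently both $V$ and $(\dot u,\dot v)$ have a strictly positive inward normal component along each of these four closed sides. The remaining side lies on the invariant line $u=0$. Hence $T$ is forward invariant. It does not contain $e_1$, which is the origin in these coordinates.

*Part 5. The second equilibrium.* Apply Brouwer's theorem to the map which sends $x\in T$ to the projection of $x+V(x)$ on $T$. At a fixed point, $V$ lies in the outward normal cone of $T$. Part 4 excludes the four closed sides considered there. So either the point is interior and $V=0$, or $u=0$, $V_2=0$ and $V_1\le0$. In both cases it is an equilibrium.

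In the first case $B_2=B_3$. Then (7.4) and (7.7) give $B_3\le100\sqrt\delta\,B_3+O(\delta^2)$, so $B_3=O(\delta^2)$.

In the second case, $v\le1/2$ would give $B_1\ge\delta/2+O(\delta^2)$ and $B_3\le\delta/8+O(\delta^2)$, contrary to $B_1=B_3$. So $v>1/2$, and (7.6) and (7.7) again give $B_3=O(\delta^2)$.

Since $B_{123}\le B_3$, (b) follows. Q.E.D.
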